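# A LIMIT TO LINEAR METHODS IN STATISTICAL APPROXIMATION AND OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $T$ be a compact metric space, and draw $x$ from a prior on $C(T)$ with $E|x|^2<\infty$, where $|\cdot|$ is the sup norm. Rich [10] predicts $x$ from its values on a finite set $F$ by the conditional expectation $\bar x_F$. He shows that $\bar x_F$ is the best least squares predictor, and that maximizing it is the best policy when the payoff is $x(t)$. For a Gaussian prior, $\bar x_F$ is affine in the observations. We determine how far his theorems can be improved to give an affine predictor.

Suppose that $T$ is connected and has more than one point, and that the covariance is strictly positive definite. We prove that $\bar x_F$ is affine for every $F$ if and only if $x-Ex$ is distributed as a Gaussian function times an independent random scale. For every other such prior there is an $F$ on which all affine predictors are strictly worse than Rich's. On the same $F$, maximizing the best affine predictor is a strictly worse policy than his, once a suitable known trend is added to the payoff. We prove that these gaps are positive but do not estimate them. Nothing is assumed about smoothness, stationarity or conditional variances.

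There is also a finite version for cubes of dimension at least two. If the predictor is affine for up to $n+1$ observations, where $n\ge2$, then all $n$-point distributions are elliptical. An example shows that $n-1$ observations do not suffice. Further examples show that the main theorem fails without connectedness, strict positive definiteness or continuity of the paths.

**2. Conditional variance.** A prior will always mean a probability on $C(T)$ with $E|x|^2<\infty$. A design is a finite subset $F$ of $T$. We write $x|F$ for the vector of observed values, $E_F$ for conditional expectation given $x|F$, and $F+t$ for $F\cup\{t\}$. Thus $\bar x_F=E_Fx$. We denote by $\ell_F(t)$ the affine function of $x|F$ closest to $x(t)$ in mean square.

DEFINITION. A prior is *nondegenerate* if $x|F$ has a nonsingular covariance matrix for every nonempty $F$. It is *$n$-linear* if $\bar x_F=\ell_F$ almost surely whenever $F$ has at most $n$ points. It is *linear* if it is $n$-linear for all $n$.

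DEFINITION. A prior is a *Gaussian scale mixture* if $x-Ex$ has the law of $\sigma z$, where $z$ is a centered Gaussian element of $C(T)$ and $\sigma\ge0$ is independent of $z$.

The earlier characterizations known to us are of three kinds. Vershik [15] and Hardin [5] obtain elliptical laws when regression on *arbitrary linear combinations* of the values is linear. We condition only on the values themselves, which is a weaker hypothesis, as the examples of Section 5 show. Plucińska [9], Bryc and Plucińska [2] and Szabłowski [13] condition on values, but they also impose conditions on the conditional variances; see [1] for an account. Finally, Williams showed that a continuous process predicted between observations by straight lines is a Brownian motion up to random drift and scale; see [4] and [6]. That result concerns one interpolation scheme, while here the covariance is arbitrary. The task of this section is to derive the form of the conditional variance from linearity alone.

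In Sections 2 to 4, $T$ is a *continuum*, by which we mean a compact connected metric space with more than one point. We use two standard facts ([8], Chapter V).

(T1) Every point of $T$ lies in subcontinua of arbitrarily small positive diameter.

(T2) For $s\in T$, every component of $T\setminus\{s\}$ has $s$ in its closure.

In Sections 2 and 3 the prior is nondegenerate, and we subtract its mean so that $Ex=0$. Let $L$ be the linear span of the random variables $x(t)$, with inner product $(\xi,\eta)=E\xi\eta$ and norm $\|\cdot\|$. Let $L_F$ be the span of the $x(t)$ with $t\in F$, and let $P_F$ be the orthogonal projection onto it. Linearity says that $E_F=P_F$ on $L$. For $s,t\notin F$ we put
$$e_F(t)=\frac{x(t)-P_Fx(t)}{\|x(t)-P_Fx(t)\|},\qquad \rho_F(s,t)=(e_F(s),e_F(t)),\qquad v_F(t)=E_F\,e_F(t)^2 .$$
The map $e_F:T\setminus F\to L$ is continuous, and $|\rho_F(s,t)|<1$ for $s\ne t$. Since $L_{F+w}$ is the orthogonal sum of $L_F$ and the line through $e_F(w)$, we have, for $w\notin F$ and $s,t\notin F+w$,
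$$\rho_{F+w}(s,t)=0\quad\text{if and only if}\quad \rho_F(s,t)=\rho_F(s,w)\rho_F(w,t).\tag{1}$$

LEMMA 2.1. *Let the prior be $(n+1)$-linear and let $F$ have at most $n$ points.*

(a) *If $\rho_F(s,t)\neq0$ then $v_F(s)=v_F(t)$. Hence $v_F$ is locally constant as a map of $T\setminus F$ into $L_1$.*

(b) *Suppose $v_F$ has the constant value $v$ on a set $C\subset T\setminus F$. If $\xi$ is a linear combination of values of $x$ on $C\cup F$, and $\xi\perp L_F$, then $E_F\xi^2=\|\xi\|^2v$.*

PROOF. We have $E_{F+s}e_F(t)=P_{F+s}e_F(t)=\rho_F(s,t)e_F(s)$. Multiplying by $e_F(s)$ and applying $E_F$ gives
$$E_F[e_F(s)e_F(t)]=\rho_F(s,t)\,v_F(s).\tag{2}$$
The left side is symmetric in $s$ and $t$, and $\rho_F(s,t)\neq0$ for $s$ near $t$. This proves (a). In (b), $\xi=\xi-P_F\xi$ is a linear combination of the $e_F(t)$ with $t\in C$. Expand its square and use (2).

LEMMA 2.2. *Let the prior be linear, let $t\notin F$, and let $g$ be a bounded continuous real function. Then*
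$$A_t(w)=E\big[v_{F+w}(t)\,g(x|F,x(w))\big]$$
*is continuous in $w$ on $T\setminus(F+t)$.*

PROOF. Fix $u\notin F+t$. By (T1), choose a continuum $C$ that contains $t$ and misses $F+u$. If $F$ has $k$ points, take $k+3$ points of $C$ and let $M$ be the span of the values of $x$ at these points. Let $W$ be the sum of the squares of an orthonormal basis of $M$. Then $W$ is integrable, and $\xi^2\le W$ for every unit vector $\xi\in M$.

Let $w\notin C\cup F$. Counting dimensions, we find a unit vector $\xi\in M$ orthogonal to $L_{F+u+w}$. Since $C$ is connected, Lemma 2.1 gives $v_{F+u}(t)=E_{F+u}\xi^2$ and $v_{F+w}(t)=E_{F+w}\xi^2$. Therefore
$$|A_t(w)-A_t(u)|\le E\big[W\,|g(x|F,x(w))-g(x|F,x(u))|\big].$$
This tends to zero as $w\to u$ by dominated convergence.

A design may cut $T$ into pieces that are uncorrelated given the observations, and Lemma 2.1 does not compare the conditional variances on different pieces. We now show that they agree.

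THEOREM 2.1. *For a nondegenerate linear prior on a continuum and any design $G$, the random variable $v_G(t)$ does not depend on $t\notin G$.*

PROOF. Fix $u\in G$, put $F=G\setminus\{u\}$, and write $\rho$ for $\rho_F$. We shall show that $v_G(s)=v_G(t)$ whenever $s,t\notin G$ and $\rho(s,u)\rho(u,t)\ne0$. Then $v_G$ is constant on a punctured neighborhood of each point of $G$. By Lemma 2.1 it extends to a locally constant map on $T$, which must be constant.

Suppose that $v_G(s)\ne v_G(t)$ for such a pair. Both are functions of $x|G$, so we can choose $g$ in Lemma 2.2 with $A_t(u)>A_s(u)$. By that lemma and (T1), there are $\delta>0$ and a continuum $J$, containing $u$ and missing $F+s+t$, such that
$$A_t(w)-A_s(w)\ge\delta\qquad(w\in J).\tag{3}$$
In particular $v_{F+w}(s)\ne v_{F+w}(t)$ for all $w\in J$.

We first show that this forces a Brownian covariance on $J$. By Lemma 2.1 and (1),
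$$\rho(s,t)=\rho(s,w)\rho(w,t)\qquad(w\in J).$$
Taking $w=u$ shows that $\rho(s,t)\ne0$. Hence $\alpha(w)=\rho(w,t)$ never vanishes on $J$, and $\rho(s,w)=\rho(s,t)/\alpha(w)$.

Let $w,w'$ be distinct points of $J$. Then $v_{F+w}(w')$ differs from at least one of $v_{F+w}(t)$ and $v_{F+w}(s)$. So either $\rho_{F+w}(w',t)=0$ or $\rho_{F+w}(w',s)=0$. By (1), these alternatives read
$$\alpha(w')=\rho(w,w')\alpha(w)\qquad\text{and}\qquad\alpha(w)=\rho(w,w')\alpha(w').$$
Since $|\rho(w,w')|<1$, the continuous function $\alpha^2$ is one-to-one on $J$. It is therefore a homeomorphism onto an interval $[a,b]$ with $0<a<b$, and we use it to identify $J$ with $[a,b]$. For $w<w'$ we then have $\alpha(w)=\rho(w,w')\alpha(w')$. It follows that the process
$$y(w)=\alpha(w)e_F(w)\qquad(a\le w\le b)$$
has covariance $\min(w,w')$. Also, for $w<w'$,
$$\rho(w',t)-\rho(w',w)\rho(w,t)=\rho(w',t)\,[1-\rho(w,w')^2]\ne0,$$
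$$\rho(w,s)-\rho(w,w')\rho(w',s)=\rho(w,s)\,[1-\rho(w,w')^2]\ne0 .$$
By (1) and Lemma 2.1, therefore,
$$v_{F+w}(w')=v_{F+w}(t),\qquad v_{F+w'}(w)=v_{F+w'}(s)\qquad(w<w').\tag{4}$$

We next compute the quadratic variation of $y$ forward and backward. Divide $[a,b]$ into equal parts of length $h$ by points $c_j$, and put
$$\Delta_j=y(c_{j+1})-y(c_j),\qquad g_j=g(x|F,x(c_j)).$$
The increment $\Delta_j$ is a multiple of $e_{F+c_j}(c_{j+1})$ and has squared norm $h$. By (4),
$$E\Delta_j^2g_j=hA_t(c_j).$$
The projection of $\Delta_j$ on $L_{F+c_{j+1}}$ is $h\,y(c_{j+1})/c_{j+1}$, whose squared norm is $h^2/c_{j+1}$. The remainder is a multiple of $e_{F+c_{j+1}}(c_j)$, and it has conditional mean zero given the values on $F+c_{j+1}$. By (4) again,
$$E\Delta_j^2g_{j+1}=hA_s(c_{j+1})+O(h^2)$$
uniformly in $j$. Subtracting, summing and using (3), we obtain
$$\lim_{h\to0}E\sum_j\Delta_j^2(g_j-g_{j+1})=\int_a^b(A_t-A_s)\,dw\ge\delta(b-a).\tag{5}$$

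Finally we show that this limit is zero. Put $Q_h=\sum\Delta_j^2$ and $\omega_h=\max_j|g_j-g_{j+1}|$. The $\omega_h$ are uniformly bounded, and they tend to zero because the paths of $x$ are continuous.

By linearity, $y(c_j)$ is the conditional expectation of $y(b)$ given the values on $F\cup\{c_0,\dots,c_j\}$. Write $y(b)=Z'+Z''$ with $Z'$ bounded and $EZ''^2\le\varepsilon$. Let $Q_h'$ and $Q_h''$ be the sums of squared increments of the martingales formed in the same way from $Z'$ and $Z''$. Then $Q_h\le2Q_h'+2Q_h''$ and $EQ_h''\le\varepsilon$. Burkholder's inequality [3] gives $EQ_h'^2\le CEZ'^4$ with an absolute constant $C$, so $EQ_h'\omega_h\to0$. Hence
$$\limsup_{h\to0} EQ_h\omega_h\le4\varepsilon\sup|g| .$$
As $\varepsilon$ is arbitrary, this contradicts (5).

**3. Spherical symmetry.** We now pass from the first two conditional moments to the whole distribution.

DEFINITION. The prior is *$n$-homogeneous* if it is $n$-linear and $v_G(t)$ does not depend on $t$ whenever $G$ has at most $n$ points.

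In that case we write $v_G$ for the common value. By Lemma 2.1(b) the next identity holds for an $n$-homogeneous prior that is also $(n+1)$-linear:
$$E_G\xi=0,\qquad E_G\xi^2=\|\xi\|^2v_G\qquad(\xi\in L,\ \xi\perp L_G),\tag{6}$$
for all $G$ with at most $n$ points. Until the end of the proof of Theorem 3.1 we assume that the prior has both properties, with $n\ge2$.

The proof of the first lemma adapts a device for bounding tails by conditioning in two directions, for which see [1].

LEMMA 3.1. *Let $s\in T$ and let $U$ be a component of $T\setminus\{s\}$. Then the random variables $e_{\{s\}}(t)^2$, $t\in U$, are uniformly integrable.*

PROOF. Let $W$ be the sum of the squares of three orthonormal elements of $L$. If $G$ has two points, some unit vector in their span is orthogonal to $L_G$. So (6) gives $v_G\le E_GW$.

Write $e$ for $e_{\{s\}}$. By (T2), $U$ contains two distinct points $p,q$. Put
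$$d=\min\big(1,\tfrac12\|e(p)-e(q)\|\big)>0,\qquad \rho=1-d^2/2\in[\tfrac12,1).$$
For any $t\in U$, one of $e(p),e(q)$ is at distance at least $d$ from $e(t)$. As $U$ is connected, there is $t'\in U$ with $\|e(t)-e(t')\|=d$. Thus $X=e(t)$ and $Y=e(t')$ have correlation $\rho$.

Let $A=\{|X|>\lambda\}$ and $B=\{|Y|>\lambda/4\}$. On $A\setminus B$ we have $|Y-\rho X|\ge|X|/4$. On $A\cap B$ we use the identity
$$(1-\rho^2)X=(X-\rho Y)+\rho(Y-\rho X).$$
It follows that, with $c$ depending only on $\rho$,
$$X^2\chi_A\le c\,[(Y-\rho X)^2\chi_A+(X-\rho Y)^2\chi_B].$$
Apply (6) to the first term with $G=\{s,t\}$ and to the second with $G=\{s,t'\}$. We get
$$EX^2\chi_A\le c\,EW(\chi_A+\chi_B).$$
The events $A$ and $B$ have probability at most $16/\lambda^2$. So the right side tends to zero as $\lambda\to\infty$, uniformly in $t$.

DEFINITION. A design $G$ is *good* if for each $s\in G$ there are points $t_k\notin G$ with $t_k\to s$ such that the $e_G(t_k)^2$ are uniformly integrable.

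LEMMA 3.2. *Every design of $n$ points is a limit of good designs of $n$ points.*

PROOF. For each $s\in T$, use (T2) and Lemma 3.1 to fix $t_k\to s$ such that the vectors $e_k=e_{\{s\}}(t_k)$ have uniformly integrable squares. If some subsequence of $e_k$ converges to an element of $L$, pass to it. The limit is a unit vector orthogonal to $x(s)$. Its unique expansion in values of $x$ therefore involves a point other than $s$, and we call one such point $\pi(s)$. If there is no such subsequence, $\pi(s)$ is left undefined.

Suppose that no $s\in G$ has $\pi(s)\in G$. For $s\in G$, the norms $\|e_k-P_Ge_k\|$ cannot tend to zero, since a subsequence of $e_k$ would then converge to an element of $L_G$. So they are bounded below along a subsequence. Along it,
$$e_G(t_k)=(e_k-P_Ge_k)/\|e_k-P_Ge_k\|$$
has uniformly integrable squares, because $P_Ge_k$ stays bounded in a finite-dimensional space. Thus $G$ is good.

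Now take small disjoint neighborhoods of $n$ given points, and select $n+1$ points in each. Form $G$ by choosing one of the selected points from each neighborhood, uniformly and independently. Given one chosen point $s$, the probability that $\pi(s)\in G$ is at most $1/(n+1)$. Hence $G$ is good with positive probability.

DEFINITION. The distribution of $x|G$ is *elliptical* if the law of $\xi\in L_G$ depends only on $\|\xi\|$.

The next proof moves one observation point slightly and compares the two regressions. This is the idea of Stein's method of pairs [12], although our pairs need not be exchangeable.

THEOREM 3.1. *Let $n\ge2$. If a nondegenerate prior on a continuum is $n$-homogeneous and $(n+1)$-linear, then all its $n$-point distributions are elliptical.*

PROOF. Ellipticity means that $x|G$, multiplied by the inverse square root of its covariance matrix, has an orthogonally invariant law. This property passes to limits, so by Lemma 3.2 we may suppose that $G$ is good.

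Fix $s\in G$ and put $F=G\setminus\{s\}$. Let $t$ run through the sequence in the definition of a good design, and set
$$X=e_F(s),\qquad Y=e_F(t),\qquad N=e_G(t).$$
Then $Y=\rho X+\varepsilon N$, where $\rho=\rho_F(s,t)\to1$ and $0<\varepsilon=(1-\rho^2)^{1/2}\to0$.

Write a given $\xi\in L_G$ as $\zeta+aX$, with $\zeta\in L_F$ and $a=(X,\xi)$. The vector $X-\rho Y=\varepsilon^2X-\rho\varepsilon N$ is orthogonal to $L_{F+t}$, so that
$$E\big[(\varepsilon X-\rho N)\exp i(\zeta+aY)\big]=0 .$$
Since also $E_GN=0$, we can rewrite this as
$$E\big[X\exp i(\zeta+aY)\big]=\rho\,E\Big[N\,\frac{\exp(ia\varepsilon N)-1}{\varepsilon}\,\exp i(\zeta+a\rho X)\Big].$$
Now
$$\Big|N\,\frac{\exp(ia\varepsilon N)-1}{\varepsilon}-iaN^2\Big|\le N^2\min(2|a|,\,a^2\varepsilon|N|),$$
and the expectation of this bound tends to zero by uniform integrability. Moreover $E_GN^2=v_G$ and $\|Y-X\|\to0$. In the limit,
$$E[X\exp i\xi]=i\,(X,\xi)\,E[v_G\exp i\xi].\tag{7}$$

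As $s$ runs through $G$, the vectors $X$ form a basis of $L_G$, since they are nonzero multiples of the basis dual to the $x(s)$. The variable $v_G$ is the same for all $s$. Hence (7) holds with $X$ replaced by any $\eta\in L_G$.

It follows that the continuously differentiable function $\xi\mapsto E\exp i\xi$ has derivative zero at $\xi$ in every direction orthogonal to $\xi$. The spheres of $L_G$ are connected, so this function is constant on each of them.

THEOREM 3.2. *Let $T$ be a continuum. A nondegenerate prior on $C(T)$ with $E|x|^2<\infty$ is linear if and only if it is a Gaussian scale mixture.*

PROOF. Let $x=\sigma z$. Given $\sigma$, the regression of $x(t)$ on $x|F$ is linear with the coefficients that belong to $z$. These do not depend on $\sigma$, so the prior is linear.

Conversely, let the prior be linear. By Theorems 2.1 and 3.1, there is a function $\psi$ with $E\exp i\xi=\psi(\|\xi\|)$ for all $\xi\in L$. Since $L$ is infinite-dimensional, $\psi$ defines a radial characteristic function in every dimension. Schoenberg's theorem [11] states that any such function has the form
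$$\psi(r)=E\exp(-\sigma^2r^2/2)$$
for a random variable $\sigma\ge0$. Thus $x$ has the finite-dimensional distributions of $\sigma z$, where $z$ is a centered Gaussian process independent of $\sigma$ with the covariance of $x$.

On a countable dense set, $\sigma z$ is almost surely uniformly continuous, because $x$ is. Since $\sigma>0$ with positive probability, independence shows that the same is true of $z$. So $z$ has a version in $C(T)$.

THEOREM 3.3. *Let $n\ge2$, and let $T$ be a continuum that no set of at most $n$ points disconnects, for instance a cube of dimension at least two. Then all $n$-point distributions of a nondegenerate $(n+1)$-linear prior are elliptical.*

PROOF. By Lemma 2.1 the prior is $n$-homogeneous, and Theorem 3.1 applies.

We remark that this proof does not use Theorem 2.1. It holds for any process on such a $T$ whose covariance is continuous and strictly positive definite, whether or not its paths are continuous.

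**4. Applications to approximation and optimization.** We restore the mean and return to the two problems of [10]. In the second we allow a known trend $c\in C(T)$, so that the payoff for choosing $t$ is $x(t)+c(t)$. This amounts to translating the prior by $c$.

Let $\theta:C(T)\to T$ be any measurable map such that $\theta f$ maximizes $f$; one is constructed in [10]. A policy $\varphi$ that is a measurable function of $x|F$ has expected payoff $E(\bar x_F+c)(\varphi)$. It is therefore optimal exactly when it almost surely maximizes $\bar x_F+c$.

THEOREM 4.1. *Let $D$ be dense in the continuum $T$. Let the prior be nondegenerate and not a Gaussian scale mixture. Then there is a design $F\subset D$ with the following properties.*

(a) *For every finite measure $\mu$ with support $T$ there is $\delta>0$ such that every predictor $\ell$ affine in $x|F$, with coefficients in $L_2(\mu)$, satisfies*
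$$E\int|x(t)-\ell(t)|^2\,d\mu(t)\ \ge\ \delta+E\int|x(t)-\bar x_F(t)|^2\,d\mu(t).$$

(b) *For some trend $c$, the policy $\theta(\ell_F+c)$ has strictly smaller expected payoff than $\theta(\bar x_F+c)$.*

*If no set of at most two points disconnects $T$, and some $x(t)$ is not symmetric about its mean, then $F$ can be taken to have at most three points.*

PROOF. The equality $\bar x_F=\ell_F$ means that
$$E[(x(t)-\ell_F(t))\,g(x|F)]=0$$
for all $t$ and all bounded continuous $g$. By nondegeneracy, the left side is continuous in the points of $F$ as long as they stay distinct. So if the equality fails for some design, it fails for a design of the same size in $D$. Theorem 3.2 supplies a design where it fails. Under the last hypothesis, Theorem 3.3 with $n=2$ supplies one with at most three points.

Fix such an $F\subset D$; it is nonempty. The continuous random function $d=\bar x_F-\ell_F$ vanishes on $F$ and is not identically zero with positive probability. By orthogonality, (a) holds with $\delta=E\int d^2\,d\mu$.

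Suppose that (b) fails. Then almost surely, for all $c$ in a countable dense subset of $C(T)$, the functions $\ell_F+c$ and $\bar x_F+c$ have a common maximizer. Fix such an outcome, and choose $c$ from this subset within $\varepsilon$ of $-(\ell_F+\bar x_F)/2$. The two functions are then within $\varepsilon$ of $-d/2$ and $d/2$ respectively. Their common maximizer $w$ satisfies
$$\max d-4\varepsilon\le d(w)\le\min d+4\varepsilon .$$
As $\varepsilon$ is arbitrary, $d$ is constant, and hence zero. This is a contradiction.

It is classical that spline and kernel interpolants arise as conditional expectations under Gaussian laws; see [7], and [14] for a recent general form. We can now find all the priors that produce a given kernel interpolant. Let $K$ be a continuous strictly positive definite kernel on $T$. For nonempty $F$, let $I_Ff$ be the combination of the functions $K(s,\cdot)$, $s\in F$, that agrees with $f$ on $F$.

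THEOREM 4.2. *Let $T$ be a continuum and suppose $0<E|x|^2<\infty$. Then $\bar x_F=I_Fx$ almost surely for every nonempty $F$ if and only if $x$ has the law of $\sigma z$, where $z$ is a centered Gaussian element of $C(T)$ with covariance $K$ and $\sigma\ge0$ is independent of $z$.*

PROOF. Sufficiency follows by conditioning on $\sigma$. For necessity, take $F=\{s\}$, so that
$$E(x(t)\mid x(s))=K(s,t)x(s)/K(s,s).$$
Taking expectations, and then interchanging $s$ and $t$, gives
$$Ex(t)=\frac{K(s,t)^2}{K(s,s)K(t,t)}\,Ex(t).$$
The fraction is less than one for $s\ne t$, so $Ex=0$.

Multiplying instead by $x(s)$ gives $Ex(s)x(t)=\kappa(s)K(s,t)$, where $\kappa(s)=Ex(s)^2/K(s,s)$. By symmetry, $\kappa(s)=\kappa(t)$ whenever $K(s,t)\ne0$. Hence $\kappa$ is locally constant, and so it is a positive constant. The prior is thus nondegenerate and linear, and Theorem 3.2 applies.

In particular, if the Gaussian process with covariance $K$ has no continuous version, then no prior on $C(T)$ with $0<E|x|^2<\infty$ has the predictors $I_F$.

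**5. Examples.** We finish by showing that the hypotheses cannot be dropped. Every compact metric space carries a nondegenerate centered Gaussian prior. One may take $\sum2^{-k}\gamma_kf_k$, with the $\gamma_k$ independent standard normal and the $f_k$ dense in the unit ball of $C(T)$.

EXAMPLE 5.1 (connectedness and nondegeneracy). Let $T$ be the union of disjoint nonempty closed sets $T_1$ and $T_2$, carrying independent nondegenerate centered Gaussian functions $z_1$ and $z_2$. Let $\sigma$ be independent of both and equal to $1$ or $2$ with equal probability. Put $x=\sigma z_1$ on $T_1$ and $x=z_2$ on $T_2$.

Given $\sigma$, all regressions are linear with coefficients free of $\sigma$, so the prior is linear. It is not a Gaussian scale mixture, because the standardized value $x(t)$ is normal on $T_2$ but not on $T_1$. Thus, among compact metric spaces with more than one point, the conclusion of Theorem 3.2 holds exactly for the connected ones.

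The same construction on $[-1,1]$, with two Brownian motions running outward from $0$, gives a linear prior on a continuum that is not a Gaussian scale mixture. Its only degeneracy is $x(0)=0$.

EXAMPLE 5.2 (continuity of paths). A Poisson process on $[1,2]$ has a continuous strictly positive definite covariance. Its regressions are affine, as is well known for integrable Lévy processes [6], but its values are not symmetric. So continuity of the paths cannot be weakened to continuity in mean square in Theorem 3.2.

EXAMPLE 5.3 (the number of observations). *On every continuum and for every $n\ge2$ there is a nondegenerate $(n-1)$-linear prior with an $n$-point distribution that is not elliptical.*

Let $z$ be a nondegenerate centered Gaussian function. Choose $f_1,\dots,f_n\in C(T)$ with disjoint supports, and points $t_j$ with $f_j(t_j)=1$. Under a probability $m_0$, let $\gamma_1,\dots,\gamma_n$ be standard normal and independent of one another and of $z$. Put
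$$x=z+\sum_j\gamma_jf_j,\qquad h(u)=\tfrac12(\cos u-e^{-1/2}),\qquad dm=\Big(1+\prod_jh(\gamma_j)\Big)\,dm_0 .$$
We have $|h|<1$, and both $h(\gamma_j)$ and $\gamma_jh(\gamma_j)$ have mean zero under $m_0$. So $m$ is a probability, and $x$ has the same mean and covariance under $m$ as under $m_0$.

If $F$ has at most $n-1$ points, some $f_j$ vanishes on $F$. For bounded $g$, the variable $(x(t)-\ell_F(t))g(x|F)$ is then affine in $\gamma_j$. Its expectation under $m$ therefore equals its expectation under $m_0$, which is zero. Hence the law of $x$ under $m$ is $(n-1)$-linear.

For $\xi=\sum a_jx(t_j)$, direct integration under $m$ gives
$$E\exp i\xi=\exp(-\|\xi\|^2/2)\Big(1+\prod_j\frac{\cosh a_j-1}{2\sqrt e}\Big).$$
The last factor equals $1$ on the coordinate axes and exceeds $1$ when no $a_j$ is zero. So this distribution is not elliptical.

Thus no bounded number of observations suffices in Theorem 3.2, and $n+1$ cannot be replaced by $n-1$ in Theorem 3.3.

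EXAMPLE 5.4 (a single sequence of observations). Let $t_1,t_2,\dots$ be the dyadic points $0,1,\frac12,\frac14,\frac34,\dots$ of $[0,1]$. Let $f_k$ be the Faber–Schauder functions, so that $f_k(t_k)=1$ and $f_k(t_j)=0$ for $j<k$. Put $x=\sum2^{-k}\epsilon_kf_k$ with independent symmetric signs $\epsilon_k$.

The prior is nondegenerate because the $f_k$ span a dense subspace. The conditional expectation given $x(t_1),\dots,x(t_n)$ is the $n$th partial sum, which is linear in the observations. But $x$ is bounded, so the prior is not a Gaussian scale mixture. Hence Theorem 4.1 must allow all finite subsets of $D$, and not only the initial segments of one enumeration.

We do not know whether $n+1$ can be replaced by $n$ in Theorem 3.3, or whether a form of Theorem 3.2 holds when only $E|x|<\infty$ is assumed.

## REFERENCES

[1] BRYC, W. (1995). *The Normal Distribution: Characterizations with Applications*. Springer, New York.

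[2] BRYC, W. and PLUCIŃSKA, A. (1985). A characterization of infinite Gaussian sequences by conditional moments. *Sankhyā Ser. A* **47** 166–173.

[3] BURKHOLDER, D. L. (1966). Martingale transforms. *Ann. Math. Statist.* **37** 1494–1504.

[4] DIACONIS, P. (1988). Bayesian numerical analysis. *Statistical Decision Theory and Related Topics IV* **1** 163–175. Springer, New York.

[5] HARDIN, C. D. (1982). On the linearity of regression. *Z. Wahrsch. Verw. Gebiete* **61** 293–302.

[6] MANSUY, R. and YOR, M. (2005). Harnesses, Lévy bridges and Monsieur Jourdain. *Stochastic Process. Appl.* **115** 329–338.

[7] KIMELDORF, G. and WAHBA, G. (1970). A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. *Ann. Math. Statist.* **41** 495–502.

[8] NADLER, S. B. (1992). *Continuum Theory: An Introduction*. Dekker, New York.

[9] PLUCIŃSKA, A. (1983). On a stochastic process determined by the conditional expectation and the conditional variance. *Stochastics* **10** 115–129.

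[10] RICH, R. N. A statistical basis for approximation and optimization. *Ann. Math. Statist.* (received 29 July 1965).

[11] SCHOENBERG, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* **39** 811–841.

[12] STEIN, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics, Hayward.

[13] SZABŁOWSKI, P. J. (1989). Can the first two conditional moments identify a mean square differentiable process? *Comput. Math. Appl.* **18** 329–348.

[14] UNSER, M. (2026). Generalized splines and Gaussian processes. arXiv:2608.28446.

[15] VERSHIK, A. M. (1964). Some characteristic properties of Gaussian stochastic processes. *Theory Probab. Appl.* **9** 353–356.
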